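# When Is "Nearest Neighbor" Meaningful if the Query Depends on the Data?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The nearest neighbor (NN) problem asks for *the point of a dataset that lies closest to a given query point.* Beyer, Goldstein, Ramakrishnan and Shaft [1] showed that this question can lose its content in high dimensions. Take a fixed number of random data points and a query chosen independently of them. If the relative variance of the $p$-th power of the $L_p$ distance tends to zero, then all the data points become almost equally far from the query.

Later work supplied converses [5, 10] and allowed growing datasets [7, 17], but kept the query independent of the data. Real queries are often noisy copies or combinations of stored objects, and [1] itself identifies dependence as a way to escape the theorem. We determine how much can be gained this way.

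- We remove the assumption that the query is independent of the data. Under the variance condition of [1], whatever the dependence, all but $O(\varepsilon^{-\max(2,p)})$ data points are equidistant from the query up to a factor $1+\varepsilon$. The bound involves neither the dimension nor the size of the dataset.

- We derive this from a stronger inequality under a weaker hypothesis. We assume only that the *conclusion* of [1] holds for independent queries on $n^{1+1/L}$ points, for some integer $L$. Then, on $n$ points, the relative deviations of the distances to a dependent query share a total budget of $O(L)$. For $p\le2$ the budget is exactly $L$.

- We show that the exponent $\max(2,p)$ is optimal for every $p$, that the budget $L$ and the size $n^{1+1/L}$ are optimal for every $p\le2$, and that no such result holds for $L_\infty$.

- For finite dimension and datasets of any size, we find the worst-case number of exceptional points up to a factor depending only on $p$.

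In short, where independent queries are meaningless, dependence can single out only a bounded number of points.

## 2 On the Significance of Dependent Queries

A query that equals a data point has a perfectly meaningful nearest neighbor. Any theorem about dependent queries must therefore allow exceptional points, and the question is how many.

Consider Euclidean data consisting of almost orthogonal unit vectors. The squared distance from an independent unit query to each point is about 2. Now let the query be the normalized sum of $k$ data points. Their squared distances fall by a fraction $1/\sqrt{k}$, and the others do not move. The query can favor one point strongly or many points weakly, but the squares of the fractions always add up to 1.

Here the trade-off is just Bessel's inequality. In general the data need not be almost orthogonal, the query distribution may differ from the data distribution, and the metric need not be Euclidean. We show that the trade-off survives all three changes.

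## 3 Dependent Queries in High-Dimensional Spaces

Our notation is as follows.

**Distance:** We fix $0<p<\infty$ and put $\|x\|=(\sum_j|x_j|^p)^{1/p}$ and $d(q,x)=\|q-x\|$. For all such $p$ we have $\|x+y\|^p\le2^p(\|x\|^p+\|y\|^p)$.

**Exponent:** $s=\max(2,p)$.

**Constants:** $C_p$ and $c_p$ are positive, depend only on $p$, and may change from line to line.

**Probability and expectation:** $P[\cdot]$ and $\mathcal E[\cdot]$, on a complete probability space.

**Definition 1** *A workload consists of the following objects, for each dimension $m$.*

- $F_{\rm data},F_{\rm query}$: *Two distributions on $\mathbb R^m$.*
- $X,X_1,X_2,\ldots$: *Independent points with distribution $F_{\rm data}$. The dataset is $X_1,\dots,X_n$, where $n=n_m\ge2$.*
- $Q'$: *A query with distribution $F_{\rm query}$, independent of these points.*
- $Q$: *A query with distribution $F_{\rm query}$ whose joint distribution with the dataset is arbitrary.*

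*From these we define:*

- $r(q)$: *The smallest median of $d(q,X)^p$.*
- $Z(q,x)$: *The relative deviation $d(q,x)^p/r(q)-1$.*
- $S_{m,\varepsilon}$: *The sum of $|Z(Q,X_i)|^s$ over all $i\le n$ with $|Z(Q,X_i)|>\varepsilon$. It is $\infty$ if $r(Q)=0$.*
- $K_{m,\varepsilon}$: *The least number of data points that must be deleted so that the largest remaining distance to $Q$ is at most $1+\varepsilon$ times the smallest.*

*The workload is **unstable at size** $N=N_m$ if, for every $\varepsilon>0$,*
$$\lim_{m\to\infty}P\Big[0<\max_{i\le N}d(Q',X_i)\le(1+\varepsilon)\min_{i\le N}d(Q',X_i)\Big]=1.$$

In these terms, [1] proves that vanishing relative variance implies instability at every fixed size. Our main result turns instability, however it was established, into a bound for dependent queries.

**Theorem 1** *Let $L\ge1$ be an integer, and suppose that the workload is unstable at size $\lceil n^{1+1/L}\rceil$. Then the following hold for every $\varepsilon>0$, however $Q$ depends on the data.*

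*(a) For every $p$: $\ \lim_{m\to\infty}P[S_{m,\varepsilon}\le C_pL]=1$.*

*(b) For $p\le2$ and every $\theta>0$: $\ \lim_{m\to\infty}P[S_{m,\varepsilon}\le L+\theta]=1$.*

**Proof:** We may assume $\varepsilon\le1$. Steps 1 and 2 serve both parts, Steps 3–7 prove (a), and Steps 8–10 prove (b).

**Step 1.** We find a deterministic set of typical queries. Fix $0<\delta\le1$, to be chosen later. Put $N=\lceil n^{1+1/L}\rceil$ and
$$\pi(q)=P\big[\,|d(q,X)^p-r(q)|>\delta r(q)\,\big].$$

Condition on $Q'=q$. One of the two tails in this definition has probability at least $\pi(q)/2$. Some point among $X_2,\dots,X_N$ falls in that tail with probability at least $1-e^{-N\pi(q)/4}$. Independently, with probability at least $1/2$, the value $d(q,X_1)^p$ lies at the median or on its other side. If both events occur, then $\max_i d(q,X_i)^p>(1+\delta)\min_i d(q,X_i)^p$. Also, if $r(q)=0$, the minimum is zero with probability at least $1/2$.

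Instability therefore implies that $N\pi(Q')\to0$ in probability and that $P[r(Q')=0]\to0$. Hence there are positive numbers $\eta=\eta_m$ and $\beta=\beta_m$ with $N\eta\to0$ such that
$$\mathcal Q=\{q: r(q)\ge\beta,\ \pi(q)\le\eta\}$$
satisfies $F_{\rm query}(\mathcal Q)\to1$. In particular,
$$n\eta\to0,\qquad n^{L+1}\eta^L\to0,\qquad P[Q\in\mathcal Q]\to1.\tag{1}$$
It suffices to bound the sum for all $q\in\mathcal Q$ simultaneously. We take $m$ so large that $\eta<1/2$ and $\mathcal Q\neq\emptyset$.

**Step 2.** We normalize. Choose $q_0\in\mathcal Q$ with $r(q_0)\le2\inf_{\mathcal Q}r$. Translation and scaling do not change $Z$, so assume $q_0=0$ and $r(0)=1$. The set
$$\mathcal X=\{x:\ |\,\|x\|^p-1|\le\delta\}$$
has $F_{\rm data}(\mathcal X)\ge1-\eta$. By (1), it contains the whole dataset with probability tending to 1.

Since $\eta<1/2$, every $q\in\mathcal Q$ has some $x\in\mathcal X$ with $d(q,x)^p\le2r(q)$. Thus
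$$r(q)\ge1/2\quad\text{and}\quad\|q\|^p\le6\cdot2^p\,r(q)\qquad(q\in\mathcal Q).\tag{2}$$

**Step 3.** We linearize the distance (compare [11]). We claim that there is a separable real Banach space $V$ satisfying
$$\Big\|\frac{f+g}2\Big\|_V^s+\Big\|\frac{f-g}2\Big\|_V^s\le\frac{\|f\|_V^s+\|g\|_V^s}2,\tag{3}$$
a map $w:\mathbb R^m\times\mathbb R\to V$, and a continuous map $v:\mathbb R^m\to V^*$, such that
$$\begin{gathered}d(q,x)^p-t=\langle w(q,t),v(x)\rangle,\\ \|w(q,t)\|_V\le C_p(1+|t|+\|q\|^p),\qquad\|v(x)\|_{V^*}\le C_p(1+\|x\|^p).\end{gathered}\tag{4}$$

By Clarkson's inequalities [3], (3) holds in real or complex $L_s$ and $L_{s/(s-1)}$ spaces. It is preserved by $\ell_s$-sums. Two real coordinates, pairing $(\|q\|^p-t,\,1)$ with $(1,\,\|x\|^p)$, account for $\|q\|^p+\|x\|^p-t$. It remains to represent
$$h(q,x)=\|q-x\|^p-\|q\|^p-\|x\|^p.$$

For $p\le2$, Schoenberg's theorem [18] gives a map $\psi$ from $\mathbb R^m$ into a separable real Hilbert space with
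$$\psi(0)=0,\qquad|\psi(q)-\psi(x)|^2=d(q,x)^p.\tag{5}$$
Then $h(q,x)=-2\langle\psi(q),\psi(x)\rangle$, as required.

For $p>2$, define for real $y\ne0$
$$\kappa(y)=\frac{|y-1|^p-|y|^p-1}{|y|+|y|^{p-1}},$$
and note that $\kappa(1/y)=\kappa(y)$. Coordinate $j$ contributes
$$\big(|q_j||x_j|^{p-1}+|q_j|^{p-1}|x_j|\big)\,\kappa(q_j/x_j)$$
to $h(q,x)$ if $q_jx_j\neq0$, and contributes zero otherwise. For $\sigma=\pm1$ and $0<y\le1$,
$$\kappa(\sigma y)+\sigma p=\frac{\varphi(y)-y^{p-1}+\sigma py^{p-2}}{1+y^{p-2}},\qquad\varphi(y)=\frac{(1-\sigma y)^p-1+\sigma py}{y}.$$
The function $\varphi$ extends to a $C^1$ function on $[0,1]$ with $\varphi(0)=0$. So $t\mapsto\kappa(\sigma e^t)+\sigma p$ is continuous and piecewise $C^1$, and both it and its derivative are $O(e^{-\min(1,p-2)|t|})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its Fourier transform is integrable.

Apply Fourier inversion, represent the constant $\sigma p$ by an atom at frequency zero, and separate the even and odd parts in $\sigma$. This gives
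$$\kappa(y)=\int\vartheta(\chi)\,\chi(y)\,d\mu(\chi).$$
Here $\chi$ ranges over the characters $\chi(y)=\operatorname{sgn}(y)^a|y|^{i\xi}$ with $a\in\{0,1\}$ and $\xi\in\mathbb R$, the measure $\mu$ is finite and depends only on $p$, and $|\vartheta|=1$. Setting $\chi(0)=0$, we obtain
$$h(q,x)=\operatorname{Re}\sum_j\int\big(f(j,\chi)\,|x_j|^{p-1}+g(j,\chi)\,|x_j|\big)\,\overline{\chi(x_j)}\,d\mu,$$
where $f(j,\chi)=\vartheta(\chi)\chi(q_j)|q_j|$ and $g(j,\chi)=\vartheta(\chi)\chi(q_j)|q_j|^{p-1}$.

The pair $(f,g)$ has norm at most $C_p(\|q\|+\|q\|^{p-1})$ in $L_p\oplus_pL_{p/(p-1)}$. By Hölder's inequality, the displayed functional of $(f,g)$ has norm at most $C_p(\|x\|^{p-1}+\|x\|)$. It is continuous in $x$ by dominated convergence. This proves the claim.

**Step 4.** We record a consequence of (3). Every nonempty closed convex set $\mathcal C\subseteq V$ has a unique point $w$ of least norm. If $w'\in\mathcal C$, then $\|(w+w')/2\|_V\ge\|w\|_V$, so (3) gives $\|w'\|_V^s\ge\|w\|_V^s+\|(w'-w)/2\|_V^s$. Hence, for any functional $v$ of norm at most $A$,
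$$\|w'\|_V^s\ge\|w\|_V^s+\Big(\frac{|\langle w'-w,v\rangle|}{2A}\Big)^s.\tag{6}$$

**Step 5.** We place the typical queries in a convex set. Take $\delta=\varepsilon/4$ and $w_q=w(q,r(q))/r(q)$, so that $Z(q,x)=\langle w_q,v(x)\rangle$. By (2) and (4), there is an $A\ge1$, depending only on $p$, that bounds the norms of $w_q$ for $q\in\mathcal Q$ and of $v(x)$ for $x\in\mathcal X$. The set
$$\mathcal K=\Big\{w\in V:\ \mathcal E\big[(|\langle w,v(X)\rangle|-\delta)_+\,\mathbf 1_{X\in\mathcal X}\big]\le A^2\eta\Big\}$$
is closed and convex, and contains $w_q$ for every $q\in\mathcal Q$. By Markov's inequality, every $w\in\mathcal K$ satisfies
$$P\big[X\in\mathcal X,\ |\langle w,v(X)\rangle|>\varepsilon/2\big]\le\tau:=A^2\eta/\delta.\tag{7}$$

**Step 6.** We define a procedure that does not refer to the query. Let $\Lambda$ be the finite set of numbers $\pm2^j\varepsilon$ with $j\ge0$ an integer and $2^j\varepsilon\le A^2$. A *list* is a sequence $(i_1,z_1),\dots,(i_k,z_k)$ of distinct data indices with labels in $\Lambda$.

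To process a list, start with $\mathcal C=\mathcal K$. At entry $l$, let $w$ be the least-norm point of $\mathcal C$.

- If $X_{i_l}\in\mathcal X$ and $|\langle w,v(X_{i_l})\rangle|>\varepsilon/2$, *skip* the entry.
- Otherwise *use* it: intersect $\mathcal C$ with $\{w':\langle w',v(X_{i_l})\rangle/z_l\ge1\}$. Stop if the result is empty.

For a fixed list, $w$ is a measurable function of the points in earlier entries. By (7), each entry is skipped with conditional probability at most $\tau$. Once $\tau\le1$, the probability that at least $kL/(L+1)$ entries are skipped is therefore at most $2^k\tau^{kL/(L+1)}$. Summing over all lists gives at most
$$\sum_{k\ge1}\big(2|\Lambda|\,n\,\tau^{L/(L+1)}\big)^k,$$
which tends to zero by (1). So, with probability tending to 1, all data points lie in $\mathcal X$ and every list of every length $k\ge1$ has fewer than $kL/(L+1)$ skipped entries.

**Step 7.** We prove (a) on this event. Given $q\in\mathcal Q$, list the indices with $|Z(q,X_i)|>\varepsilon$ in decreasing order of $|Z(q,X_i)|$. Give entry $l$ the label $z_l$ that has the sign of $Z(q,X_{i_l})$ and satisfies $|z_l|\le|Z(q,X_{i_l})|<2|z_l|$.

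The point $w_q$ satisfies every constraint. So the procedure never stops early, and the least norm never exceeds $A$. A used entry moves $\langle w,v(X_{i_l})\rangle$ by at least $|z_l|/2$, and (6) gives
$$\sum_{l\text{ used}}|z_l|^s\le(4A^2)^s.$$

Every prefix is itself a list, so at least $k/(L+1)$ of the first $k$ entries are used, for every $k$. Since $|z_l|$ is nonincreasing, summation by parts yields
$$\sum_l|Z(q,X_{i_l})|^s\le2^s\sum_l|z_l|^s\le2^s(L+1)\sum_{l\text{ used}}|z_l|^s\le(L+1)(8A^2)^s.$$
This proves (a).

**Step 8.** Now let $p\le2$. We show that correlations among data points, as far as typical queries can detect them, are confined to groups of at most $L$ points.

Fix an integer $k>(L+1)/\varepsilon^2$ and a small $\gamma\in(0,1)$. Put
$$R=50/\gamma,\qquad J=\lceil(k+1)R^2\rceil,\qquad\delta=\gamma/(4R^J),$$
and apply Steps 1 and 2 with this $\delta$. Identify points with their Hilbert space images under (5), and now put $w_q=q/r(q)$. By Step 2, $|x|\le\sqrt2$ on $\mathcal X$ and $|q|\le\sqrt2+\sqrt{2r(q)}$ on $\mathcal Q$. Hence $|w_q|\le5$.

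By Fubini's theorem, there is a deterministic $x_0\in\mathcal X$ such that the queries $q\in\mathcal Q$ with $|Z(q,x_0)|>\delta$ have $F_{\rm query}$-measure at most $2\eta$. Remove them from $\mathcal Q$; then (1) still holds. The identity
$$Z(q,x)-Z(q,x_0)=\frac{|x|^2-|x_0|^2}{r(q)}-2\langle w_q,x-x_0\rangle$$
gives
$$|Z(q,x)+2\langle w_q,x-x_0\rangle|\le5\delta\qquad(q\in\mathcal Q,\ x\in\mathcal X).\tag{8}$$
Consequently every $w_q$ lies in the closed, convex, symmetric set
$$\mathcal K=\Big\{w:\ \mathcal E\big[(|\langle w,X-x_0\rangle|-3\delta)_+\,\mathbf 1_{X\in\mathcal X}\big]\le25\eta\Big\}.$$
By Markov's inequality, every $w\in R^J\mathcal K$ satisfies
$$P\big[X\in\mathcal X,\ |\langle w,X-x_0\rangle|>\gamma\big]\le\tau:=25\eta/\delta.\tag{9}$$

Let $\Pi_j$ be the nearest-point map onto $R^j\mathcal K$. Put $u_0=x_0$ and $u_i=X_i-x_0$ for $1\le i\le n$. For $0\le j<J$, form a graph $\Gamma_j$ on $\{1,\dots,n\}$ by joining $i\ne l$ when $X_i,X_l\in\mathcal X$ and *both* $|\langle\Pi_ju_i,u_l\rangle|$ and $|\langle\Pi_ju_l,u_i\rangle|$ exceed $\gamma$.

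A component with more than $L$ vertices contains a sequence of $L+1$ distinct vertices in which each vertex after the first is joined to an earlier one. There are at most $L!\,n^{L+1}$ such patterns. Revealing the points in order and using (9), each pattern has probability at most $\tau^L$. Thus, outside an event of probability at most
$$n\eta+J\big(L!\,n^{L+1}\tau^L+n\tau\big)\to0,$$
the following hold:

- all data points lie in $\mathcal X$;
- every component of every $\Gamma_j$ has at most $L$ vertices;
- $|\langle\Pi_ju_0,u_i\rangle|\le\gamma$ for all $j<J$ and $1\le i\le n$.

We assume these three properties from now on.

**Step 9.** Fix a nonempty set $I$ of at most $k$ data indices. We find a level $j$ at which $\Pi_j$ acts almost like an orthogonal projection on all the vectors $u_i$, $i\in I\cup\{0\}$.

Let $u$ be one of these vectors. Since $0\in\mathcal K$, both $|\Pi_ju|$ and $|u-\Pi_ju|$ are at most $|u|\le5$. The nearest-point property gives
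$$\langle z-\Pi_{j+1}u,\ u-\Pi_{j+1}u\rangle\le0\qquad(z\in R^{j+1}\mathcal K).\tag{10}$$
Taking $z=\Pi_ju$ yields
$$|\Pi_ju-\Pi_{j+1}u|^2\le|u-\Pi_ju|^2-|u-\Pi_{j+1}u|^2.$$
The sum over $j<J$ and over these vectors $u$ is at most $25(k+1)$. So there is one $j<J$ with $|\Pi_ju-\Pi_{j+1}u|\le5/R$ for all of them.

For $z\in R^j\mathcal K$, applying (10) to $\pm Rz$ gives $|\langle z,u-\Pi_{j+1}u\rangle|\le25/R$. Writing $y_i=\Pi_ju_i$, we conclude that
$$|\langle z,u_i-y_i\rangle|\le\gamma\qquad(i\in I\cup\{0\},\ z\in R^j\mathcal K,\ |z|\le5).\tag{11}$$
This applies in particular to $z=w_q$ and to $z=y_l$.

**Step 10.** We compute the constant. The constants in $O(\gamma)$ below depend only on $k$ and $L$. Put $b=1-|y_0|^2\in[-1,1]$.

By (11) and Step 8, $\langle y_0,y_i\rangle=O(\gamma)$ for $i\in I$. Likewise $\langle y_i,y_l\rangle=O(\gamma)$ when $i,l\in I$ lie in different components of $\Gamma_j$. Since $u_0+u_i=X_i$,
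$$|y_0+y_i|^2=\langle y_0+y_i,X_i\rangle+O(\gamma)\le\tfrac12|y_0+y_i|^2+\tfrac12+O(\gamma),$$
and hence $|y_i|^2\le b+O(\gamma)$.

The Gram matrix of $(y_i)_{i\in I}$ is thus block diagonal up to entries of size $O(\gamma)$. Each block is positive semidefinite with trace at most $Lb+O(\gamma)$. So the whole matrix has operator norm at most $Lb+O(\gamma)$.

Let $q\in\mathcal Q$, $r=r(q)$ and $w=(q-y_0)/r$. By (11),
$$|q-y_0|^2=|q-x_0|^2+2r\langle w_q,u_0-y_0\rangle-|x_0|^2+|y_0|^2=r-b+O(\gamma r).$$
As $r\ge1/2$, this gives $|w|^2=(r-b)/r^2+O(\gamma)$. By (8), (11) and $\langle y_0,y_i\rangle=O(\gamma)$, we also have $Z(q,X_i)=-2\langle w,y_i\rangle+O(\gamma)$. Therefore
$$\sum_{i\in I}Z(q,X_i)^2\le L\,\frac{4b(r-b)}{r^2}+O(\gamma)\le L+O(\gamma).$$

Choose $\gamma$ so that the last error is at most $\min(\theta,1)$. The bound holds for every $I$ of size at most $k$. Since $k\varepsilon^2>L+1$, fewer than $k$ indices have $|Z(q,X_i)|>\varepsilon$. Taking $I$ to be the set of these indices proves (b). ■

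We now restate the result in the form used in [1].

**Corollary 2** *Assume the hypothesis of Theorem 1. Let $n_0$ be the number of indices $i\le n$ for which $X_i$ is not independent of $Q$. For $\varepsilon>0$, put $t=\frac{(1+\varepsilon)^p-1}{(1+\varepsilon)^p+1}$. Then*
$$\lim_{m\to\infty}P\big[K_{m,\varepsilon}\le\min(n_0,\ C_pL/t^s)\big]=1,$$
*with $C_p=1$ for $p\le2$. The hypothesis holds whenever $D_m=d(Q',X)$ satisfies*
$$n^{1+1/L}\,\operatorname{var}(D_m^p)/(\mathcal E[D_m^p])^2\to0.\tag{12}$$

**Proof:** Delete the points with $|Z(Q,X_i)|>t$. The $p$-th powers of the remaining distances differ by a factor of at most $(1+t)/(1-t)=(1+\varepsilon)^p$. At most $S_{m,t}/t^s$ points are deleted, and Theorem 1 bounds this number. For $p\le2$, choose $\theta$ so that $(L/t^2,(L+\theta)/t^2]$ contains no integer.

Next apply Step 1 with $\delta=t$. If $X_i$ is independent of $Q$, the probability that $Q\in\mathcal Q$ and $X_i$ is deleted is at most $\eta$. By (1), with probability tending to 1 no such point is deleted.

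Finally, assume (12). As in [1], Chebyshev's inequality and a union bound put all $\lceil n^{1+1/L}\rceil$ values $d(Q',X_i)^p$ between $(1-t)\mathcal E[D_m^p]$ and $(1+t)\mathcal E[D_m^p]$, with probability tending to 1. This holds for every $\varepsilon$, which is the required instability. ■

For fixed $n$, condition (12) is exactly the condition of [1], and we may take $L=1$. The case $n_0=0$ is their theorem for independently drawn data.

Three questions remain: where the result applies, whether its constants can be improved, and what can be said before passing to the limit. Sections 3.1, 4 and 5 answer them in turn.

### 3.1 Applicability of the Result

#### 3.1.1 IID Dimensions without Query and Data Independence

Let the data be uniform on $[0,1]^m$, or more generally have a density on the cube bounded by $e^{o(m)}$. Giannella [7] proves instability at every size $e^{o(m)}$, with an estimate that is uniform over fixed queries in the cube.

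If $n=e^{o(m)}$, then $n^2=e^{o(m)}$ as well. Theorem 1 therefore applies with $L=1$ for every $F_{\rm query}$ on the cube. The query may be chosen by any rule, including an adversary who inspects the whole dataset.

#### 3.1.2 Exact Matches and the $k$-th Neighbor

Let $p\le2$ and $L=1$. An exact match has $Z=-1$ and uses the entire budget, so all other data points are asymptotically equidistant from the query.

More generally, fix $k$. By Theorem 1(b), the $p$-th power of the distance to the $k$-th nearest neighbor is at least $(1-k^{-1/2}-o(1))\,r(Q)$, with probability tending to 1.

#### 3.1.3 The $L_\infty$ Metric

The restriction $p<\infty$ is necessary. Fix an even $n$, and let the data be uniform on $2e_1,\dots,2e_m$, where the $e_j$ are the unit coordinate vectors. Let $Q$ be the sum of those $e_j$ for which $2e_j$ occurs among the first $n/2$ data points.

All $L_\infty$ distances from $Q$ to the data are 1 or 2. For an independent query, the distance to $X$ is 2 with probability at least $1-n/m$, so the relative variance vanishes. Yet $K_{m,\varepsilon}=n/2$ with probability tending to 1, for every $\varepsilon<1$.

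## 4 Workloads in Which Dependence Helps Most

Fix integers $G\ge1$ and $M>2G$. For $T\subseteq\{1,\dots,M\}$ with $|T|=G$, put
$$q_T=G^{-1/s}\sum_{j\in T}e_j.$$
The $s$-th power of the $L_s$ distance from $q_T$ to $e_j$ is 2 for $j\notin T$. For $j\in T$ it is
$$1-1/G+(1-G^{-1/s})^s\le2-G^{-1/s}.$$
Let $\rho$ be the $p$-th power of the ratio of the near distance to the far distance, and put $a_p=p/(2s)$. Then
$$\rho\le1-a_pG^{-1/s},\qquad\rho=0\ \text{ if }G=1,\qquad\rho=1-G^{-1/2}\ \text{ if }p=2.\tag{13}$$

For $p\ge2$ this configuration is already in the $L_p$ metric. For $p<2$ it is Euclidean, and we apply an $m\times M$ standard Gaussian matrix. By the law of large numbers, for large $m$ some such matrix makes these finitely many $L_p$ distances proportional to the Euclidean ones, to any desired accuracy.

**Proposition 3** *Fix $p$ and $L$.*

*(i) For every $G$ there is a workload satisfying the hypothesis of Theorem 1 in which, with probability tending to 1, at least $LG$ data points have $Z(Q,X_i)=\rho-1+o(1)$ and at least $LG$ have $Z(Q,X_i)=o(1)$.*

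*(ii) There is a workload, unstable at every size $o(n^{1+1/L})$, in which $P[S_{m,1/2}\ge L+1]$ stays bounded away from zero.*

*(iii) There is a workload, unstable at size $n$, in which $S_{m,1/2}\to\infty$ in probability.*

**Proof:** Let $M\to\infty$ so slowly that the configuration fits in $\mathbb R^m$ with distortion $1+o(1)$. Draw the data uniformly from $e_1,\dots,e_M$, and view them as $n$ balls thrown into $M$ cells. Let $Q=q_T$, where $T$ consists of the $G$ fullest cells, with ties broken at random. An independent query is near a given data point with probability $G/M$. So the workload is unstable at every size $o(M)$.

We use a classical occupancy result [12]. Let $n\to\infty$ and $n=o(M)$, and fix $\ell\ge1$. The number of cells with exactly $\ell$ balls has mean asymptotic to $n^\ell/(\ell!\,M^{\ell-1})$. It tends to infinity in probability if this mean does, and it is asymptotically Poisson if the mean has a finite positive limit.

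For (i), take $n=\lfloor M^\alpha\rfloor$ with $\frac{L-1}L<\alpha<\frac L{L+1}$. With probability tending to 1, at least $2G$ cells hold $L$ balls each. For (ii), take $G=1$, $n=\lceil M^{L/(L+1)}\rceil$ and $\ell=L+1$. For (iii), take $G=1$ and $n=\lfloor M/\ln M\rfloor$, and let $\ell$ be arbitrary. ■

By (13), part (i) with $G=1$ attains the budget $L$ for every $p\le2$. For $p=2$ it attains the budget for every $G$. Taking $G$ large shows, for every $p$, that the exponent $s$ cannot be lowered and that the order $L\varepsilon^{-s}$ in Corollary 2 is attained as $\varepsilon\to0$.

Part (ii) shows that the size $n^{1+1/L}$ is sharp in Theorem 1(b). Part (iii) shows that instability at size $n$ alone gives no bounded budget.

## 5 Finite Dimensions and Arbitrary Dataset Sizes

We now give a bound that needs no limit and no hypothesis on the data distribution.

**Definition 2** *A **shell** is given by a center $q$ and numbers $0\le a\le b$ with $b>0$. It consists of the points $x$ with $a\le d(q,x)^p\le b$, and it is **$\eta$-typical** if its $F_{\rm data}$-measure is at least $1-\eta$. Its **enlargement** consists of the points with $a-\varepsilon b\le d(q,x)^p\le b+\varepsilon b$. Let $W$ be the largest number of data points outside the enlargement of a single $\eta$-typical shell.*

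**Theorem 4** *Let $0<\varepsilon\le1/2$, $0<\eta\le1/4$ and $n\ge\varepsilon^{-s}$. Let $k_*>n\eta$ be the solution of*
$$k_*\ln\frac{k_*}{n\eta}=\varepsilon^{-s}\ln\frac1\eta.$$
*For every $m$ and $F_{\rm data}$, and every integer $k\ge C_pk_*$, we have $P[W\ge k]\le2^{-k/2}$. For some $m$ and $F_{\rm data}$, we have $\mathcal E[W]\ge c_pk_*$.*

**Proof:** The function $k\ln(k/(n\eta))$ increases for $k>n\eta$, so $\varepsilon^{-s}\le k_*\le n$.

**Step 1.** We linearize the shells. For the upper bound it suffices to treat shells with $b\ge\beta$ for a fixed $\beta>0$, and then let $\beta\downarrow0$. Among these typical shells, choose one whose $b$ is at most twice the infimum. Normalize it to have center 0 and $b=1$.

The unit ball $\mathcal X$ then has measure at least $1-\eta$. Every shell under consideration meets $\mathcal X$ and has $b\ge1/2$, so $\|q\|^p\le3\cdot2^pb$. By (4), the vectors
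$$w^+=w(q,\,b+\varepsilon b/2)/b,\qquad w^-=-w(q,\,a-\varepsilon b/2)/b,$$
and $v(x)$ for $x\in\mathcal X$, have norms at most some $A\ge1$ depending only on $p$. On the shell, both values $\langle w^\pm,v(x)\rangle$ are at most $-\varepsilon/2$. Outside the enlargement, one of them exceeds $\varepsilon/2$.

**Step 2.** We cover the shells on a fixed sequence of points $x_1,\dots,x_N$. Write $v_i=v(x_i)$, start with $\mathcal C=V$, and let $w$ denote the least-norm point of the current $\mathcal C$. Repeat the following as long as one of the rules applies to some $x_i\in\mathcal X$.

- If $\langle w^+,v_i\rangle\ge\varepsilon/2$ but $\langle w,v_i\rangle\le0$, add the constraint $\langle\cdot,v_i\rangle\ge\varepsilon/2$ to $\mathcal C$.
- If $\langle w^+,v_i\rangle\le-\varepsilon/2$ but $\langle w,v_i\rangle>0$, add the constraint $\langle\cdot,v_i\rangle\le-\varepsilon/2$ to $\mathcal C$.

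The point $w^+$ stays in $\mathcal C$. By (6), there are at most $g=\lceil(4A^2/\varepsilon)^s\rceil$ rounds. The final $w$ is therefore determined by at most $g$ of the $2N$ possible constraints. Do the same for $w^-$.

Let $U$ be the set of indices $i$ such that $x_i\notin\mathcal X$ or one of the two final vectors is positive on $v_i$. Then $U$ contains the index of every point outside the enlargement, and of no point that lies in both the shell and $\mathcal X$. For $N\ge g$, at most $(2eN/g)^{2g}$ different sets $U$ arise as the shell varies.

**Step 3.** We prove the upper bound. Let $k\ge56\,g\varepsilon^sk_*$, and note that $1\le g\varepsilon^s\le C_p$. Draw $\lfloor k/\eta\rfloor$ extra points from $F_{\rm data}$. The total number $N$ of points satisfies $k/\eta\le N\le2k/\eta$.

Suppose $W\ge k$, and fix a shell that witnesses this. By Markov's inequality, with probability at least $1/2$ at most $4k$ extra points miss the intersection of that shell with $\mathcal X$. Some set $U$ then contains at least $k$ data points and at most $4k$ extra points.

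Put the $N$ points in random order and condition on the resulting sequence. The data positions form a uniformly random $n$-subset. A fixed $U$ as above must contain at least $j=\max(k,|U|-4k)\ge|U|/5$ data positions. This has probability at most
$$\binom{|U|}{j}\Big(\frac nN\Big)^j\le\Big(\frac{5en}N\Big)^j\le\Big(\frac{14n\eta}k\Big)^k\le2^{-k}\Big(\frac{n\eta}{k_*}\Big)^k\le2^{-k}\eta^{2g}.$$
The last inequality uses $(n\eta/k_*)^{\varepsilon^sk_*}=\eta$. A union bound over $U$ gives
$$P[W\ge k]\le2\Big(\frac{11k}{\eta g}\Big)^{2g}2^{-k}\eta^{2g}\le\Big(\frac{22k}g\Big)^{2g}2^{-k}\le2^{-k/2},$$
because $k/g\ge56$ and $22y\le2^{y/4}$ for $y\ge56$.

**Step 4.** We prove the lower bound. Use the configuration of Section 4, with uniform data and
$$G=\max\big(1,\lfloor(a_p/(2\varepsilon))^s\rfloor\big),\qquad B=\lceil1/\eta\rceil,\qquad M=GB.$$
Then $c_p\varepsilon^{-s}\le G\le\varepsilon^{-s}$, and $\rho\le1-2\varepsilon$ by (13). The thinnest shell around $q_T$ that contains all $e_j$ with $j\notin T$ is $\eta$-typical. Its enlargement omits every $e_j$ with $j\in T$, provided $m$ is large enough when $p<2$.

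Split the cells into $G$ groups of $B$, and let $T$ contain the fullest cell of each group. Put $\lambda=\varepsilon^sk_*$ and $y=n\eta/k_*<1$, so that $y^\lambda=\eta$ and $n/M\ge y\lambda/2$. We show that the expected maximum load in a group is at least $\lambda/16$.

- If $y\ge1/2$, a single cell already has expected load at least $\lambda/4$.
- If $\lambda<4$, the group is nonempty with probability at least $1-e^{-n/G}\ge1-1/e$.
- Otherwise put $j=\lfloor\lambda/4\rfloor\ge\lambda/8$, and split the balls into $j$ batches of size at least $n/(2j)$. Each batch hits a given cell with probability at least $1-e^{-y}\ge y^2$. So the cell receives at least $j$ balls with probability at least $y^{2j}\ge\eta$. For multinomial counts, the probability that several counts are all below $j$ is at most the product of the individual probabilities [15]. Some cell of the group therefore reaches $j$ with probability at least $1-(1-\eta)^B\ge1-1/e$.

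Hence $\mathcal E[W]\ge G\lambda/16\ge c_pk_*$. ■

For fixed $\alpha<1$ and $n\le\eta^{-\alpha}$, the worst case is of order $\varepsilon^{-s}$. For very large $n$ it is of order $n\eta$, which a fixed query can already achieve. Theorem 4 describes the whole transition between these regimes.

## 6 Comparison with Earlier Results

Durrant and Kabán [5] and Hsu and Chen [10] study converses to the theorem of [1]. François, Wertz and Verleysen [6], Biau and Mason [2], and Tyukin, Grechuk, Mirkes and Gorban [20] refine the concentration of $L_p$ norms. Giannella [7] allows subexponential datasets with the query fixed in advance. Pestov [17] allows subexponential datasets and excludes a set of queries of small measure. That set depends on the data, so a dependent query may always fall in it. Theorem 1 takes instability results of this kind for independently drawn $L_p$ data as its input, and extends them to dependent queries.

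One special case of Theorem 1(b) is elementary. Suppose that $p=2$, $n$ is fixed, $F_{\rm query}=F_{\rm data}$ and the variance condition holds. The data then form an almost regular simplex, as described by Hall, Marron and Neeman [9], and Bessel's inequality applies.

The closest work in technique is that of Ivanov, Jung and Naszódi [11]. They obtain dimension-free bounds on the VC dimension of $L_p$ balls with a margin. They linearize the distance by Schoenberg's embedding for $p\le2$ and by a Taylor–Schoenberg lift for $p>2$. Step 3 of Theorem 1 is a version of this linearization, and we claim no novelty for its existence. The exponent $\max(2,p)$ is also familiar from margin bounds in Banach spaces [8]. Such bounds count points at one scale, up to constants. Theorem 1 controls all scales in a single sum, and for $p\le2$ it gives the exact constant and the exact range of dataset sizes.

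Several other ideas in the proofs are borrowed. The least-norm updates follow the perceptron argument [16] and its maximum-margin form [13]. The union bound over lists follows sample compression [14]. The choice of level in Step 9 is the energy increment argument of regularity lemmas [19]. The upper bound in Theorem 4 combines Zhang's method of obtaining covers from mistake bounds [22] with symmetrization [21] against a large second sample [4].

## 7 Conclusions

Independence of the query can be dropped from the theorem of [1], at the cost of $O(\varepsilon^{-\max(2,p)})$ exceptional points. This order is optimal for every finite $p$. More generally, instability for independent queries on $n^{1+1/L}$ points limits a dependent query on $n$ points to a deviation budget of $O(L)$, and to exactly $L$ when $p\le2$.

For such workloads, a dependent query can have a meaningful nearest neighbor, but the contrast of its $k$-th neighbor is $O((L/k)^{1/\max(2,p)})$ as $k$ grows. Our proofs use the mutual independence of the data points, and they leave open the best constant in Theorem 1(a) for $p>2$.
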